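# A Short Proof of Almost-Sure Convergence for Truncated and Projected Robbins–Monro Procedures in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the almost-sure convergence theorem of Chen and White (2002) for truncated Robbins–Monro procedures on growing subspaces of a Hilbert space. One application of the mean value theorem yields both finiteness of the number of truncations and norm convergence. The argument covers all three versions of the theorem and removes several hypotheses. We also state three conditions that the original proofs use tacitly, and show by examples that the result is false if any one is omitted.

## I. INTRODUCTION

Suppose that a mapping $M$ of a Hilbert space $H$ into itself is observed with error, and that its zero $\theta_o$ is to be estimated. The method of Robbins and Monro (1951) computes

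$$\hat\theta_{n+1}=\hat\theta_n+a_n\,[\,M(\hat\theta_n)+U_n\,],\qquad n=1,2,\ldots,$$

where $a_n$ is a small gain and the error $U_n=U_n(Z_n,\hat\theta_n)$ may depend on the data $Z_n$ and on the current estimate. To prevent divergence, Chen and Zhu (1986) restart the recursion whenever it leaves a ball, and then enlarge the ball. Yin and Zhu (1990) studied this device in Hilbert space. Chen and White (2002), hereafter CW, made it computable by projecting each step onto a finite-dimensional subspace of growing dimension.

The central result of CW is that $\|\hat\theta_n-\theta_o\|\to0$ almost surely, given a Liapunov functional and an averaging condition on the errors. It appears as their Theorem 2.8, with an unprojected version in Theorem 2.2 and a version with moving centers in Theorem 2.11. Their limit distributions and rates take this convergence as an input. Their proof combines a crossing argument for the truncations, a recursively filtered error, a second-order expansion, and a recursive inequality solved by sums of products. It refers to Yin and Zhu (1990) for the crossing argument and for the final steps.

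Other proofs are available in related settings. Kulkarni and Horn (1996) give an elementary deterministic argument in Hilbert space for the untruncated recursion. Karandikar and Rao (2024) treat Banach spaces under a contraction-type condition. For expanding truncations, the shortest proof we know is that of Lelong (2008). It concerns $\mathbb R^d$, the squared distance as Liapunov function, and a localized summability condition on the errors, and it makes separate estimates for stability and for convergence. Andrieu, Moulines and Priouret (2005) allow a general continuously differentiable Liapunov function on compact subsets of $\mathbb R^d$; see also Fort, Moulines, Schreck and Vihola (2016, Section 4.1).

The proof given here has only one estimate. It says that small bounded steps in the direction of $M$ along which the Liapunov functional fails to decrease at a linear rate must approach $\theta_o$. We apply it three times: to rule out upcrossings of any positive level, to show that low levels are reached, and to pass from the functional to the norm. No compactness, time blocks, second derivatives or recursive inequalities are needed.

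The ingredients have precedents. Our estimate is a sequential, compactness-free form of the one-step inequality of Andrieu, Moulines and Priouret (2005, Lemma 2.1), who also obtain stability from level sets. Subtracting a vanishing error term from the iterate is the device of Yin and Zhu, CW and Lelong, and it underlies the decomposition condition studied by Wang, Chong and Kulkarni (1996). Showing that a sequence enters a level set and then cannot leave goes back at least to Derman and Sacks (1959). Our last step adapts the familiar argument that bounds the gradient of a nonnegative function by its value. The contribution is the reduction of the whole theorem to a single lemma.

Section II states the results and relates the assumptions to those of CW. Section III shows that the three tacit conditions cannot be dropped, so that the theorems of CW are not true on a literal reading. Section IV summarizes. All proofs are in the Mathematical Appendix.

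## II. ALMOST-SURE CONVERGENCE

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$. Let $H_1\subset H_2\subset\cdots$ be closed subspaces with dense union, and let $P_n$ be the orthogonal projection onto $H_n$. Fix numbers $0<B<B_1<B_2<\cdots$ and restart points $\theta_n^*\in H_n$, possibly random, with $\|\theta_n^*\|<B$ almost surely.

Starting from any $\hat\theta_1\in H_1$ and $T(1)=1$, form the trial value

$$\tilde\theta_{n+1}=\hat\theta_n+a_nP_{n+1}[\,M(\hat\theta_n)+U_n\,]$$

and set

$$\big(\hat\theta_{n+1},\,T(n+1)\big)=\begin{cases}\big(\tilde\theta_{n+1},\,T(n)\big)&\text{if }\|\tilde\theta_{n+1}\|\le B_{T(n)},\\[2pt] \big(\theta^*_{n+1},\,T(n)+1\big)&\text{otherwise.}\end{cases}$$

The second case is a *truncation*. Taking $H_n$ to be the span of the first $k(n)$ basis vectors gives CW's projected procedure TRMP. Taking $H_n=H$ gives their procedure TRM. The radii $B_n$ may tend to infinity (random truncation) or to a finite limit (bounded truncation).

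**ASSUMPTION A.1:** $M(\theta_o)=0$, and $M$ is uniformly continuous on bounded sets.

It follows that $M$ is bounded on every ball, since each radius can be cut into a fixed number of short pieces.

**ASSUMPTION A.2:** $a_n>0$, $a_n\to0$, $\sum_n a_n=\infty$, and $a_{n+1}^{-1}-a_n^{-1}$ is bounded.

CW's condition on the gains confines this difference to $[0,1]$.

**ASSUMPTION A.3:** There is a Fréchet differentiable $V:H\to[0,\infty)$, with $V(\theta_o)=0$ and $V(\theta)\to\infty$ as $\|\theta\|\to\infty$, such that:

(1) $V'$ is bounded on bounded sets.

(2) For each $\eta>0$ there is a $\delta>0$ such that, for all large $n$,
$$(V'(\theta),P_nM(\theta))\le-\delta\quad\text{whenever }\theta\in H_n,\ \|\theta\|\le1/\eta,\ \|\theta-\theta_o\|\ge\eta .$$

(3) For some $m$, $\ \sup_{\|\theta\|<B}V(\theta)<\inf_{\|\theta\|>B_m}V(\theta)$.

This corresponds to CW's A.3 and A.3P, where $V$ is twice continuously differentiable. (Under A.3P, nonnegativity extends from $\bigcup_nH_n$ to $H$ by continuity.) Each numbered part spells out something used in their proofs.

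- Part (1) is used, together with a bound on $V''$, to obtain their inequality (a.5), and is recorded in their (a.8.i).
- Part (2) is their drift condition with $\delta$ independent of $n$. Their proof of Theorem 2.8 uses this uniformity in asserting that $\lambda(\eta)=\inf_n\lambda_{n+1}(\eta)$ is positive. When $H_n=H$, the uniformity is automatic.
- Part (3) is automatic for random truncation, because $V$ is bounded on balls and tends to infinity. It is therefore a restriction only for bounded truncation. CW's proof of their Lemma 2.1 uses it with $m=1$, in choosing an interval inside $(d_1,d_2)$.

**ASSUMPTION A.4:** $\ \big\|a_n\sum_{j=1}^nP_{j+1}U_j\big\|\to0$ almost surely.

This is CW's A.4P, or their A.4 when $H_n=H$. Nothing else is assumed about the errors, which may depend on the estimates in any way.

The following deterministic lemma contains the only estimate that we need.

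**LEMMA 2.1:** Suppose A.1 and A.3(1)–(2) hold. Let $n$ run through an infinite set of positive integers. Let $y_n,z_n\in H_{n+1}$ with $\{y_n\}$ bounded, and let $0<t_n\to0$. If

(i) $\ z_n=y_n+t_nP_{n+1}M(y_n)+o(t_n)$ in norm, and

(ii) $\ \liminf_n\,[V(z_n)-V(y_n)]/t_n\ge0$,

then $y_n\to\theta_o$ and $z_n\to\theta_o$.

**THEOREM 2.2** (CW's Theorems 2.2 and 2.8)**:** Under A.1–A.4, almost surely there are only finitely many truncations and $\|\hat\theta_n-\theta_o\|\to0$.

CW's Theorem 2.11 centers the drift condition at points $\theta_n^o\in H_n$ and assumes that $\sum_na_n\|\theta_{n+1}^o-\theta_o\|<\infty$. This summability is unnecessary.

**COROLLARY 2.3** (CW's Theorem 2.11)**:** Theorem 2.2 remains true if $\|\theta-\theta_o\|\ge\eta$ is replaced in A.3(2) by $\|\theta-\theta_n^o\|\ge\eta$, where $\{\theta_n^o\}$ is any fixed sequence in $H$.

## III. THE ROLE OF THE LIAPUNOV CONDITIONS

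In this section $\{e_j\}$ is an orthonormal basis of $H$, $H_n$ is the span of $e_1,\ldots,e_n$, and

$$a_n=1/(n+1),\qquad \theta_o=0,\qquad B=2,\qquad \hat\theta_1=\theta_n^*=e_1 .$$

The examples are deterministic, and their iterates are the same with or without projection.

**EXAMPLE 3.1:** Let $B_n=3-2^{-n}$, $U_n=0$, and $M(\theta)=-\theta+12(\theta,e_1)e_2$. The printed hypotheses of CW's Theorems 2.2, 2.8 and 2.11 hold, as do A.3(1) and A.3(2). Yet $\hat\theta_n=e_1$ infinitely often. Thus A.3(3) cannot be dropped.

**EXAMPLE 3.2:** Let $B_n=n+2$ and $M(\theta)=-g(\theta)\theta$, where

$$g(\theta)=\Big[(1-\|\theta\|^2)^2+\sum_{j\ge1}(\theta,e_j)^2/j\Big]^{1/4}.$$

There are errors $U_n\to0$ for which $\|\hat\theta_n\|=1$ for every $n$. Moreover:

(a) With $V(\theta)=\|\theta\|^2$, the printed hypotheses of CW's Theorems 2.8 and 2.11 hold, as do A.3(1) and A.3(3). Thus the uniformity in A.3(2) cannot be dropped.

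(b) With $V(\theta)=\|\theta\|^2+\int_0^1 s\|\theta\|^2g(s\theta)^{-1}\,ds$, the printed hypotheses of all three theorems hold, as do A.3(2) and A.3(3). Thus A.3(1) cannot be dropped.

## IV. SUMMARY

We have derived the three almost-sure convergence theorems of CW from one lemma, under the conditions that their proofs use. The argument also shows that:

(1) The Liapunov functional needs only one derivative, and the drift condition is needed only on bounded sets.

(2) The gains need not be monotone, and the subspaces may grow at any rate.

(3) The summability condition in CW's Theorem 2.11 can be deleted.

(4) Without A.3(3), convergence still holds on almost every path with finitely many truncations, since A.3(3) enters only in Step 2 below.

We have not revisited CW's sufficient conditions for A.4, or their results on limit distributions and rates.

## V. MATHEMATICAL APPENDIX

**PROOF OF LEMMA 2.1:** Since $M$ is bounded on bounded sets, (i) gives $z_n-y_n\to0$. By the mean value theorem there is a point $\xi_n$ on the segment from $y_n$ to $z_n$, and hence in $H_{n+1}$, such that

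$$\frac{V(z_n)-V(y_n)}{t_n}=\big(V'(\xi_n),\,P_{n+1}M(y_n)+o(1)\big)=\big(V'(\xi_n),\,P_{n+1}M(\xi_n)\big)+o(1).$$

The second equality holds because $V'(\xi_n)$ is bounded and $M(\xi_n)-M(y_n)\to0$ by uniform continuity. If the bounded sequence $\xi_n$ did not converge to $\theta_o$, then by A.3(2) the right side would be at most $-\delta+o(1)$ along a subsequence, contrary to (ii). So $\xi_n\to\theta_o$, and $y_n$ and $z_n$ have the same limit. ∎

**PROOF OF THEOREM 2.2:** Fix a sample path on which A.4 and the bounds $\|\theta_n^*\|<B$ hold. Put

$$\varepsilon_{n+1}=a_n\sum_{j=1}^nP_{j+1}U_j,$$

so that $\varepsilon_n\in H_n$ and $\varepsilon_n\to0$. For $n\ge2$ define the following elements of $H_{n+1}$:

$$y_n=\hat\theta_n-\varepsilon_n,\qquad z_n=\tilde\theta_{n+1}-\varepsilon_{n+1}.$$

Then $y_{n+1}=\theta_{n+1}^*-\varepsilon_{n+1}$ at a truncation, and $y_{n+1}=z_n$ otherwise. Since $a_nP_{n+1}U_n=\varepsilon_{n+1}-(a_n/a_{n-1})\varepsilon_n$, we have

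$$z_n=y_n+a_n\big[\,P_{n+1}M(y_n+\varepsilon_n)+(a_n^{-1}-a_{n-1}^{-1})\,\varepsilon_n\,\big].$$

By A.1 and A.2, condition (i) of Lemma 2.1 therefore holds with $t_n=a_n$ along any subsequence on which $y_n$ is bounded.

*Step 1: For each $c>0$ and all large $n$, $V(y_n)\le c$ implies $V(z_n)\le c$.* Otherwise $V(y_n)\le c<V(z_n)$ along a subsequence. On it, $y_n$ is bounded because $V$ tends to infinity, and (ii) holds. Lemma 2.1 gives $V(z_n)\to V(\theta_o)=0$ along this subsequence, a contradiction.

*Step 2: There are finitely many truncations.* Choose $c$ strictly between the two sides of A.3(3). By A.3(1), $V$ is Lipschitz on balls, so $V(\theta^*_n-\varepsilon_n)\le c$ for all large $n$.

Suppose that $T(n)\to\infty$. A sufficiently late truncation places $y_n$ in $\{V\le c\}$. By Step 1 and induction, $y_n$ and $z_n$ lie in this set from then on, whether or not further truncations occur. Hence $\|z_n\|\le B_m$, and for all large $n$,

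$$\|\tilde\theta_{n+1}\|\le B_m+\|\varepsilon_{n+1}\|<B_{m+1}\le B_{T(n)}.$$

So the truncations stop, a contradiction.

*Step 3: $V(y_n)\to0$.* By Step 2, $\{y_n\}$ is bounded and $y_{n+1}=z_n$ for all large $n$. Since $V\ge0$ and $\sum_na_n=\infty$,

$$\limsup_n\,[V(y_{n+1})-V(y_n)]/a_n\ge0 .$$

Thus (ii) holds along a subsequence, and by Lemma 2.1, $V(y_n)\to0$ along it. So $y_n$ visits each set $\{V\le c\}$, $c>0$, infinitely often. By Step 1 it eventually stays there.

*Step 4: $y_n\to\theta_o$.* Take $t_n=[V(y_n)+1/n]^{1/2}$, which tends to zero, and set $z_n'=y_n+t_nP_{n+1}M(y_n)$. Then

$$V(z'_n)-V(y_n)\ge-V(y_n)\ge-t_n^2 ,$$

so Lemma 2.1 applies to $y_n$ and $z_n'$. Hence $\hat\theta_n=y_n+\varepsilon_n\to\theta_o$. ∎

**PROOF OF COROLLARY 2.3:** Let $\xi_n=P_n\theta_o\in H_n$. Then $\xi_n\to\theta_o$ and $M(\xi_n)\to0$, so $(V'(\xi_n),P_nM(\xi_n))\to0$. The modified drift condition forces $\xi_n-\theta_n^o\to0$, and so $\theta_n^o\to\theta_o$. For large $n$, $\|\theta-\theta_o\|\ge\eta$ therefore implies $\|\theta-\theta_n^o\|\ge\eta/2$. Thus A.3(2) holds as originally stated, and Theorem 2.2 applies. ∎

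**PROOF OF EXAMPLE 3.1:** Write $q=(\theta,e_1)$ and $p=(\theta,e_2)$, and let $V(\theta)=\|\theta\|^2+144q^2$. Since $24pq\le p^2+144q^2$,

$$(V'(\theta),M(\theta))=-2\|\theta\|^2+24pq-288q^2\le-V(\theta).$$

For $n\ge2$, $M$ maps $H_n$ into itself, and on $H_1$ we have $P_1M(\theta)=-\theta$. So all the drift conditions hold uniformly in $n$, with $\theta_n^o=0$. The other hypotheses are immediate.

If $\hat\theta_r=e_1$, then induction shows that, until the next truncation,

$$\hat\theta_n=\frac rn\Big(e_1+12\sum_{j=r}^{n-1}\frac1j\,e_2\Big).$$

At $n=2r$ the coefficient of $e_2$ in this expression exceeds $3$, while every $B_j$ is less than $3$. So the procedure restarts at $e_1$ by time $2r$, and this repeats forever. ∎

**PROOF OF EXAMPLE 3.2:** The function $g^4$ is a strictly positive polynomial on $H$ and is Lipschitz on balls. Hence $g$ is smooth and A.1 holds. Also $M$ maps each $H_n$ into itself. Define a Lipschitz curve on the unit sphere by

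$$\gamma(j+s)=\cos(\pi s/2)\,e_j+\sin(\pi s/2)\,e_{j+1},\qquad j=1,2,\ldots,\quad 0\le s\le1,$$

and let $x_n=\gamma(1+\sqrt{\log n}\,)$. Then $x_1=e_1$, $x_n\in H_n$, and $\|x_{n+1}-x_n\|=o(1/n)$. Since $g(\gamma(j+s))^4\le1/j$, we also have $M(x_n)\to0$. The errors

$$U_n=(n+1)(x_{n+1}-x_n)-M(x_n)\in H_{n+1}$$

therefore tend to zero, and A.4 follows by averaging. They produce $\hat\theta_n=x_n$, with no truncations.

(a) On $H_n$ we have $g(\theta)^4\ge\|\theta\|^2/n$. So for each fixed $n$, the quantity $-(V'(\theta),P_nM(\theta))=2g(\theta)\|\theta\|^2$ has a positive infimum over $\{\theta\in H_n:\|\theta\|\ge\eta\}$. This gives CW's A.3P as printed, and their A.8 with $\theta^o_n=0$. Parts (1) and (3) of A.3 are clear.

(b) Each segment $[0,\theta]$ is compact, so $g$ is bounded away from zero in a neighborhood of it. Differentiation under the integral then shows that $V$ is smooth. For $r>0$,

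$$V(r\theta)=r^2\|\theta\|^2+\int_0^r s\|\theta\|^2g(s\theta)^{-1}\,ds .$$

Differentiating at $r=1$ gives

$$(V'(\theta),M(\theta))=-2g(\theta)\|\theta\|^2-\|\theta\|^2\le-\|\theta\|^2 ,$$

so all the drift conditions hold uniformly in $n$, again with $\theta_n^o=0$. Finally, $g(\theta)\ge|1-\|\theta\|^2|^{1/2}$, whence

$$\|\theta\|^2\le V(\theta)\le\|\theta\|^2+\int_0^{\|\theta\|}r\,|1-r^2|^{-1/2}\,dr .$$

So $V$ vanishes only at $0$, tends to infinity, and is bounded on balls. Since $B_n\to\infty$, A.3(3) holds. ∎
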